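# HAUSDORFF NONEXPANSIVE RESOLVENTS AND SET-VALUED QUASIVARIATIONAL INCLUSIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

Let $R$ be a hemicontinuous mapping on a real Hilbert space with nonempty bounded closed convex values. Suppose that $R$ is relaxed monotone: each $x\in Ru$ is monotonically related to some $y\in Rv$. We prove that, for every maximal monotone $M_0$, the resolvents and reflected resolvents of $R+M_0$ are everywhere defined and nonexpansive in the Hausdorff distance. No compactness, weak continuity or Lipschitz condition is imposed on $R$. If the values of $R$ have uniformly bounded diameters, the range of $R+M_0$ has convex closure. We use these resolvents to construct a linearly convergent algorithm for quasivariational inclusions with Lipschitz set-valued data and a convex-valued, strongly relaxed monotone leading term, under a condition on the constants which cannot be weakened.

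**Key Words :** Quasivariational Inclusion; Relaxed One-Sided Lipschitz Mapping; Resolvent; Coderivative; Iterative Algorithm

## 1. INTRODUCTION

The resolvent technique for variational inclusions rests on Minty's theorem [9]: the resolvent of a maximal monotone mapping is everywhere defined and nonexpansive. Shim, Kang, Huang and Cho [15] combined it with Nadler's selection method [10] to solve set-valued quasivariational inclusions without compactness. However, Liu and Li [8] observed that the usual hypotheses of such theorems, monotonicity together with Hausdorff Lipschitz continuity, force the monotone term to be single-valued.

This collapse is avoided by asking only that each element of $Ru$ be monotonically related to *some* element of $Rv$. The condition is the semi-monotonicity of Bae, Kim and Tan [1] and, up to sign, the relaxed one-sided Lipschitz condition. Donchev [5] obtained surjectivity results for such mappings from the associated differential inclusion.

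The resolvent technique needs more than surjectivity: the solution set must depend on the data in a Lipschitz way. Beyn and Rieger [2] proved a localization theorem which gives this in finite dimensions. Rieger and Weth [13] extended it to bounded mappings on separable Hilbert spaces under compact upper hemicontinuity, a condition along weakly convergent sequences.

In this paper we prove the Lipschitz estimate for hemicontinuous mappings with bounded closed convex values on any Hilbert space, and we allow an arbitrary maximal monotone summand (Theorem 3.1). We also prove a converse (Theorem 3.2). For values of uniformly bounded diameter, we extend the classical convexity of the closure of the range [14] (Theorem 3.3). Sections 4 and 5 apply the resolvents to the problem of [15] and give its exact solvability threshold in terms of the monotonicity and Lipschitz constants.

The usual route to localization, a topological argument on a ball, fails in this generality (Example 3.2). We use instead positive semidefiniteness of the coderivative, a property studied for maximal monotone mappings by Poliquin and Rockafellar [12] and by Chieu, Lee, Mordukhovich and Nghia [3]. The main step is to show that certain Lipschitz set-valued regularizations have graphs close, in norm, to the original graph. It rests on a variational argument with a logarithmic penalty (Lemma 3.2).

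## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. We write $CB(H)$ for its nonempty bounded closed subsets, $CC(H)$ for the convex ones among them, $B(u,r)$ for a closed ball, and $\mathcal H$ for the Hausdorff distance between nonempty sets.

Given set-valued mappings $S,T,G,M$ on $H$ and single-valued mappings $p,m:H\to H$ and $N:H\times H\to H$, we consider the following problem.

Find $u\in H$, $x\in Su$, $y\in Tu$, $z\in Gu$ such that
$$0\in N(x,y)+M(p(u)-m(z)).\tag{2.1}$$

Three special cases will be mentioned below.

(I) If $M$ is maximal monotone, (2.1) is the problem of [15].

(II) If $S,T,G,p$ are the identity and $M$ is the normal cone mapping of a closed convex set $K$, it is the quasivariational inequality with moving set $m(u)+K$ studied in [11] and [17].

(III) If $p=I$ and $m=0$, it asks for $u\in H$, $x\in Su$, $y\in Tu$ with
$$0\in N(x,y)+Mu.\tag{2.2}$$

For $R:H\to CC(H)$, put $\sigma(u,\xi)=\max_{x\in Ru}\langle x,\xi\rangle$.

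*Definition 2.1* — Let $\alpha\ge0$. The mapping $R$ is *$\alpha$-relaxed monotone* if for all $u,v\in H$ and $x\in Ru$ there is $y\in Rv$ with $\langle y-x,v-u\rangle\ge\alpha\|v-u\|^2$. Equivalently,
$$\sigma(u+t\xi,\xi)\ge\sigma(u,\xi)+\alpha t\|\xi\|^2\qquad(u,\xi\in H,\ t\ge0).\tag{2.3}$$
For $\alpha=0$ we say *relaxed monotone*. The mapping is *hemicontinuous* if $\limsup_{t\downarrow0}\sigma(u+t\xi,\xi)\le\sigma(u,\xi)$ for all $u,\xi$.

*Definition 2.2* — A mapping $M$ is *admissible* if $M=R+M_0$, where $R:H\to CC(H)$ is hemicontinuous and relaxed monotone and $M_0$ is maximal monotone.

Lipschitz continuity of set-valued mappings always refers to $\mathcal H$. A graph is *demiclosed* if it contains $(u,x)$ whenever it contains points $(u_n,x_n)$ with $u_n\to u$ and $x_n\rightharpoonup x$. Maximal monotone graphs are demiclosed.

*Lemma 2.1* — Let $R:H\to CC(H)$ be hemicontinuous and relaxed monotone.

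(a) $R$ is locally bounded.

(b) If $\langle x,v-u\rangle\le\sigma(v,v-u)$ for all $v$ near $u$, then $x\in Ru$.

(c) The graph of $R$ is demiclosed, and every admissible mapping has closed graph.

PROOF : Let $u_n\to u$ and $x_n\in Ru_n$. For every $v$,
$$\langle x_n,v-u_n\rangle\le\sigma(v,v-u_n),\tag{2.4}$$
and the right side is bounded in $n$. Thus $x_n/(1+\|x_n\|\|u_n-u\|)$ is weakly bounded, hence bounded. As $u_n\to u$, the sequence $\{x_n\}$ is bounded. This proves (a).

For (b), take $v=u+t\xi$ and let $t\downarrow0$ to get $\langle x,\xi\rangle\le\sigma(u,\xi)$ for all $\xi$. Demiclosedness follows from (2.4) and (b). Closedness of the graph of $R+M_0$ follows by extracting a weakly convergent subsequence of the $R$-components. ∎

The next lemma shows that a single element can satisfy the monotonicity and Lipschitz inequalities together.

*Lemma 2.2* — Let $R:H\to CC(H)$ be $\alpha$-relaxed monotone and $\beta$-Lipschitz, where $0\le\alpha\le\beta$. For $u,v\in H$ and $x\in Ru$ there is $y\in Rv$ with
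$$\|y-x\|\le\beta\|v-u\|,\qquad\langle y-x,v-u\rangle\ge\alpha\|v-u\|^2 .$$
If $\alpha=0$, it suffices that $R$ be defined and satisfy the hypotheses on $B(u,\|v-u\|)$.

PROOF : Let $d=v-u\ne0$ and
$$C=\{c:\|c\|\le\beta\|d\|,\ \langle c,d\rangle\ge\alpha\|d\|^2\}.$$
This set contains $\alpha d$. If $Rv-x$ misses $C$, separation gives $\xi$ with $\|\xi\|=\|d\|$ such that
$$\sigma(v,\xi)-\langle x,\xi\rangle<\min_{c\in C}\langle c,\xi\rangle=\sup_{t\ge0}\big(t\alpha\|d\|^2-\beta\|d\|\,\|\xi-td\|\big).$$
The equality is the minimax theorem on the weakly compact ball $B(0,\beta\|d\|)$. On the other hand, for $t\ge0$,
$$\sigma(v,\xi)\ge\sigma(u+t\xi,\xi)-\beta\|\xi\|\|d-t\xi\|\ge\langle x,\xi\rangle+t\alpha\|\xi\|^2-\beta\|\xi\|\|d-t\xi\|.$$
Since $\|d-t\xi\|=\|\xi-td\|$, this is a contradiction. If $\alpha=0$, the supremum is attained in $[0,1]$, so only points of $B(u,\|d\|)$ are needed. ∎

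*Definition 2.3* — A pair $\pi=(P,Q)$ is a *normal* to $\Gamma\subset H\times H$ at $\bar\zeta\in\Gamma$ if $\langle\pi,\zeta-\bar\zeta\rangle\le o(\|\zeta-\bar\zeta\|)$ for $\zeta\in\Gamma$. The set $\Gamma$ is *positive at* $\bar\zeta$ if $\langle P,Q\rangle\le0$ for every such normal. It is *positive* if this holds at all its points.

For a graph, this says that the regular coderivative is positive semidefinite [3]. If a function $\Psi$ is Fréchet differentiable at a local minimizer on $\Gamma$, then $-\nabla\Psi$ is a normal there. If $\Gamma$ is positive at that point, it follows that
$$\langle\nabla_1\Psi,\nabla_2\Psi\rangle\le0 .\tag{2.5}$$

Stegall's variational principle [16] states that a lower semicontinuous function, bounded below on a nonempty bounded closed subset of a Hilbert space, attains its minimum after the addition of a suitable, arbitrarily small, continuous linear functional. We use it in the following form.

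*Lemma 2.3* — Let $\Psi$ be continuous and bounded below on $\Gamma\subset H\times H$. Suppose that $C=\{\zeta\in\Gamma:\Psi(\zeta)\le c\}$ is closed and bounded and that $\Psi(\zeta_0)<c$ for some $\zeta_0\in\Gamma$. Then there are arbitrarily small $\ell$ for which $\Psi+\langle\ell,\cdot\rangle$ has a local minimum on $\Gamma$ at a point of $C$.

PROOF : A minimizer of $\Psi+\langle\ell,\cdot\rangle$ over $C$ satisfies $\Psi\le\Psi(\zeta_0)+\|\ell\|\operatorname{diam}C$. This is less than $c$ for small $\ell$. ∎

## 3. RESOLVENT OPERATORS

For $\rho>0$, define the set-valued resolvent and reflected resolvent
$$J_\rho^Mw=\{u:w\in u+\rho Mu\},\qquad C_\rho^Mw=2J^M_\rho w-w .$$

**Theorem 3.1** — *Let $M$ be admissible. Then its graph is positive. For every $\rho>0$, the sets $J_\rho^Mw$ are nonempty and closed, and for all $w,w'\in H$,*
$$\mathcal H(C_\rho^Mw,C_\rho^Mw')\le\|w-w'\|,\qquad\mathcal H(J_\rho^Mw,J_\rho^Mw')\le\|w-w'\|.\tag{3.1}$$

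The proof requires four lemmas. The first treats the Lipschitz case.

*Lemma 3.1* — Let $R$ have values in $CC(H)$ and be relaxed monotone and $\Lambda$-Lipschitz on a ball centred at $u$. Let $M_0$ be maximal monotone. Then the graph of $R+M_0$ is positive at each of its points $(u,a)$.

PROOF : Write $a=x+q$ with $x\in Ru$ and $q\in M_0u$, and let $(P,Q)$ be a normal. Fix $k>0$. For $t>0$, Minty's theorem gives $d$ such that
$$q-kb\in M_0(u+d),\qquad\text{where } b=d-tQ .$$
Monotonicity gives $\langle b,d\rangle\le0$. Hence $-t\langle b,Q\rangle\ge\|b\|^2$ and $\|b\|\le t\|Q\|$.

For small $t$, Lemma 2.2 gives $x'\in R(u+tQ)$ with $\|x'-x\|\le\Lambda t\|Q\|$ and $\langle x'-x,Q\rangle\ge0$. Choose $x''\in R(u+d)$ with $\|x''-x'\|\le\Lambda\|b\|$. The point $(u+d,x''+q-kb)$ lies in the graph, at distance $O(t)$ from $(u,a)$. With $c=\|P\|+\Lambda\|Q\|$ we obtain
$$o(t)\ge\langle P,d\rangle+\langle Q,x''-x-kb\rangle\ge t\langle P,Q\rangle-c\|b\|+\frac kt\|b\|^2\ge t\Big(\langle P,Q\rangle-\frac{c^2}{4k}\Big).$$
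Let $t\downarrow0$ and then $k\to\infty$. ∎

The second lemma produces a point of the graph near a point which is only approximately monotonically related to it. The constant $K$ does not depend on any Lipschitz constant.

*Lemma 3.2* — For $D>0$ and $0<\varepsilon\le1$ there is $K=K(D,\varepsilon)>1$ with the following property. Let $r>0$ and $\Gamma\subset H\times H$, and put $\Gamma'=\{(v,a)\in\Gamma:\|v\|\le Kr\}$. Suppose that

(i) $\Gamma'$ is closed, and $\Gamma$ is positive at each point of $\Gamma'$;

(ii) some $(v_0,a_0)\in\Gamma$ has $\|v_0\|\le r$ and $\|a_0\|\le D$;

(iii) for each $(v,a)\in\Gamma'$ there is $a'$ with
$$\{v\}\times[a,a']\subset\Gamma,\qquad\|a'-a\|\le D,\qquad\langle a',v\rangle\ge-\varepsilon r/4 .$$

Then some $(v,a)\in\Gamma'$ has $\|a\|\le\varepsilon$.

PROOF : Put
$$\theta=\min\Big\{\frac12,\frac{\varepsilon}{16D}\Big\},\qquad\gamma=\frac{\varepsilon\theta^2}{6},\qquad K=\exp\frac{3D+1}{\gamma}.$$
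Write $\omega=(\|v\|^2+r^2)^{1/2}$ and $\hat v=v/\omega$, and define
$$\Psi(v,a)=2\|a\|+\langle a,\hat v\rangle+\gamma\log(\omega/r).$$
Then $\Psi\ge\|a\|+\gamma\log(\omega/r)\ge0$ and $\Psi(v_0,a_0)<3D+1$. Hence $C=\Gamma\cap\{\Psi\le3D+1\}$ is a bounded closed subset of $\Gamma'$. By Lemma 2.3, $\Psi+\langle\ell,\cdot\rangle$ has a local minimizer $(v,a)\in C$ on $\Gamma$, where $\ell=(\ell_1,\ell_2)$ is as small as we please.

Suppose that $\|a\|>\varepsilon$. Put $\hat a=a/\|a\|$, $c=\langle\hat a,\hat v\rangle$ and $s=\|\hat v\|$, so that $|c|\le s<1$. We have
$$\nabla_1\Psi=\omega^{-1}\big(a-\langle a,\hat v\rangle\hat v+\gamma\hat v\big),\qquad\nabla_2\Psi=2\hat a+\hat v .$$
Since $|c|(1-s^2)\le1-c^2$,
$$\omega\langle\nabla_1\Psi,\nabla_2\Psi\rangle=\|a\|\big(2(1-c^2)+c(1-s^2)\big)+\gamma(2c+s^2)\ge\varepsilon(1-c^2)+2\gamma c .$$
Both gradients and $\omega$ are bounded on $C$. For sufficiently small $\ell$, (2.5) applied to the perturbed function therefore gives
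$$\varepsilon(1-c^2)+2\gamma c\le\gamma/2 .$$

On $[0,1]$ the left side is at least $\min\{\varepsilon,2\gamma\}$, by concavity. Thus $c<0$, and $1+c\le1-c^2\le3\gamma/\varepsilon$. Consequently
$$\|\hat a+\hat v\|^2\le2(1+c)\le\theta^2,\qquad c\le-\tfrac12 .$$

Take $a'$ from (iii), and write $2\hat a+\hat v=-\hat v+2(\hat a+\hat v)$. Minimality along $\{v\}\times[a,a']$ gives
$$0\le\langle a'-a,\,2\hat a+\hat v+\ell_2\rangle\le c\|a\|+\frac{\varepsilon r}{4\omega}+2D\theta+D\|\ell\|\le-\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon8+D\|\ell\| .$$
This is impossible for small $\ell$. ∎

We now regularize. Let $M=R+M_0$ be admissible, with graph $\Gamma$, and fix $\bar u\in H$. By Lemma 2.1 there are $s\in(0,1)$ and $L>0$ such that $Ru\subset B(0,L)$ for $u\in B(\bar u,4s)$. For $0<\delta\le s$ and $u\in B(\bar u,3s)$, set
$$\sigma^\delta(u,\xi)=\int_0^1\sup_{\|h\|\le t\delta}\sigma(u+h,\xi)\,dt .$$
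This function is sublinear in $\xi$ and lies between $\sigma(u,\xi)$ and $L\|\xi\|$. So it is the support function of a set $R^\delta u\in CC(H)$ with $Ru\subset R^\delta u\subset B(0,L)$. Inequality (2.3) is preserved by translations, suprema and integrals, so $R^\delta$ is relaxed monotone.

The mapping $R^\delta$ is also $(2L/\delta)$-Lipschitz. Indeed, let $g(u,t)$ denote the integrand, and let $\|u-u'\|=\lambda\delta$ with $\lambda\le1$. Then $g(u,t)\le g(u',t+\lambda)$ for $t\le1-\lambda$, and $|g|\le L\|\xi\|$. Hence
$$\sigma^\delta(u,\xi)-\sigma^\delta(u',\xi)\le2L\lambda\|\xi\| .$$
For $\lambda>1$ this bound is trivial.

Finally, for $u,v\in B(\bar u,3s)$ and $\|h\|\le\delta$,
$$\sigma(u+h,v-u)\le\sigma(u+h,v-u-h)+L\delta\le\sigma(v,v-u-h)+L\delta .$$
It follows that
$$\sigma^\delta(u,v-u)\le\sigma(v,v-u)+2L\delta .\tag{3.2}$$

Let $\Gamma^\delta$ be the graph of $R^\delta+M_0$ over $B(\bar u,3s)$. It is closed, as in Lemma 2.1(c). By Lemma 3.1 it is positive at its points $(u,a)$ with $\|u-\bar u\|<3s$.

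*Lemma 3.3* — For every $\varepsilon\in(0,s)$ there is $\delta\in(0,s]$ such that each $(u,a)\in\Gamma^\delta$ with $\|u-\bar u\|\le s$ lies within $2\varepsilon$ of a point of $\Gamma$.

PROOF : For $j\ge1$, put
$$\varepsilon_j=2^{-j}\varepsilon,\qquad r_j=\frac{\varepsilon_j}{K(2L,\varepsilon_j)},\qquad\delta_j=\min\Big\{\varepsilon_j,\frac{\varepsilon_jr_j}{8L}\Big\}.$$
Take $\delta=\delta_1$, and call the given point $(u_1,a_1)$. We construct $(u_j,a_j)\in\Gamma^{\delta_j}$ with
$$\|u_{j+1}-u_j\|\le\varepsilon_j,\qquad\|a_{j+1}-a_j\|\le\varepsilon_j .$$

Suppose that $(u_j,a_j)$ has been found. Then $\|u_j-\bar u\|<2s$. Write $a_j=x_j+q_j$ with $x_j\in R^{\delta_j}u_j$ and $q_j\in M_0u_j$. We apply Lemma 3.2 to $\Gamma^{\delta_{j+1}}-(u_j,a_j)$, with parameters $2L$, $\varepsilon_j$ and $r_j$.

Condition (i) holds because $K(2L,\varepsilon_j)r_j<s$. For (ii), take $(0,x-x_j)$ with any $x\in Ru_j$. For (iii), let $x\in R^{\delta_{j+1}}v$ and $q\in M_0v$. By (3.2), some $y\in Rv$ satisfies $\langle y-x_j,v-u_j\rangle\ge-2L\delta_j$. Since $M_0$ is monotone,
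$$\langle y+q-a_j,v-u_j\rangle\ge-2L\delta_j\ge-\varepsilon_jr_j/4 .$$
Also $\|y-x\|\le2L$ and $[x,y]\subset R^{\delta_{j+1}}v$. Thus (iii) holds, and Lemma 3.2 yields $(u_{j+1},a_{j+1})$.

The sequence converges to a point $(u_*,a_*)$ within $2\varepsilon$ of $(u_1,a_1)$. Along a subsequence, $x_j\rightharpoonup x_*$. By (3.2), $\langle x_*,v-u_*\rangle\le\sigma(v,v-u_*)$ for $v$ near $u_*$, so $x_*\in Ru_*$ by Lemma 2.1(b). Demiclosedness gives $a_*-x_*\in M_0u_*$. ∎

*Lemma 3.4* — Let $\Gamma\subset H\times H$ be closed and positive. Let $(u_0,a_0)\in\Gamma$, $w\in H$ and $\theta>1$. Then there is $(u,a)\in\Gamma$ with
$$u+a=w,\qquad\|(u-a)-(u_0-a_0)\|\le\theta\|w-u_0-a_0\| .$$

PROOF : We may assume that $d=\|w-u_0-a_0\|>0$. Choose $\theta'\in(1,\theta)$, put $\kappa=(\theta-\theta')d/2$, and define
$$\Psi(u,a)=\big(\|u-a-u_0+a_0\|^2+\kappa^2\big)^{1/2}+\theta'\|u+a-w\| .$$
Its sublevel sets are bounded, and $\Psi(u_0,a_0)<\theta d$. Lemma 2.3 gives a local minimizer $(u,a)$ of $\Psi+\langle\ell,\cdot\rangle$ on $\Gamma$ with $\Psi(u,a)\le\theta d$.

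If $u+a\ne w$, then $\nabla_1\Psi=\theta'n+e$ and $\nabla_2\Psi=\theta'n-e$, where $\|e\|<1=\|n\|$. Their inner product exceeds $\theta'^2-1$, which contradicts (2.5) for small $\ell$. So $u+a=w$, and the estimate follows from $\Psi(u,a)\le\theta d$. ∎

PROOF OF THEOREM 3.1 : Let $\pi=(P,Q)$ be a normal to $\Gamma$ at $\bar\zeta=(\bar u,\bar a)$, and use the regularization around $\bar u$. Given $\eta>0$, choose $t\in(0,s)$ such that
$$\langle\pi,\zeta-\bar\zeta\rangle\le\eta\|\zeta-\bar\zeta\|\qquad(\zeta\in\Gamma\cap B(\bar\zeta,2t)).$$
Choose $\varepsilon>0$ with $2\varepsilon\le t$ and $2\varepsilon\|\pi\|\le\eta t$, and take $\delta$ from Lemma 3.3. Then $\langle\pi,\zeta-\bar\zeta\rangle\le3\eta t$ on $\Gamma^\delta\cap B(\bar\zeta,t)$.

On this set consider
$$\Psi(\zeta)=-\langle\pi,\zeta-\bar\zeta\rangle+\frac{4\eta}{t}\|\zeta-\bar\zeta\|^2 .$$
It vanishes at $\bar\zeta\in\Gamma^\delta$ and is at least $\eta t$ where $\|\zeta-\bar\zeta\|=t$. Apply Lemma 2.3 with $c=\eta t/2$ and $\|\ell\|<\eta$. We obtain a point $\zeta\in\Gamma^\delta$ in the open ball at which
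$$\pi-\frac{8\eta}{t}(\zeta-\bar\zeta)-\ell$$
is a normal to $\Gamma^\delta$. This vector is within $9\eta$ of $\pi$, and $\Gamma^\delta$ is positive at $\zeta$. Letting $\eta\downarrow0$ gives $\langle P,Q\rangle\le0$. So $\Gamma$ is positive.

The mapping $\rho M$ is also admissible, so its graph is nonempty, closed and positive. Lemma 3.4 shows that $J^M_\rho w\ne\emptyset$ and, as $\theta\downarrow1$, gives the first inequality in (3.1). The second follows from $J^M_\rho w=\frac12(w+C_\rho^Mw)$. ∎

*Corollary 3.1* — Let $M=R+M_0$ be admissible, with $R$ $\alpha$-relaxed monotone and $\alpha>0$. Then $M^{-1}f\ne\emptyset$ for every $f\in H$, and
$$\operatorname{dist}\Big(u_0+\frac{f-a_0}{2\alpha},\,M^{-1}f\Big)\le\frac{\|f-a_0\|}{2\alpha}\qquad(a_0\in Mu_0).$$
In particular, $M^{-1}$ is $(1/\alpha)$-Lipschitz.

PROOF : The mapping $M'=\alpha^{-1}M-I$ is admissible, and $M^{-1}f=J_1^{M'}(f/\alpha)$. Apply (3.1). ∎

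*Remark 3.1* : The centre and radius are those of [2] and [13]. Under their hypotheses a solution lies in the closed ball. Here we estimate the distance and do not assert that it is attained.

**Theorem 3.2** — *Let $R:H\to CC(H)$ be locally bounded, with demiclosed graph. The following are equivalent :*

(a) *$R$ is relaxed monotone;*

(b) *the graph of $R$ is positive;*

(c) *for every $\rho>0$, the mapping $C^R_\rho$ has nonempty values and is $1$-Lipschitz.*

PROOF : The hypotheses imply hemicontinuity, so (a) implies (b) by Theorem 3.1. If (b) holds, the graph of $\rho R$ is positive, and Lemma 3.4 gives (c).

Assume (c). Suppose that $R$ is bounded on $B(u,2s)$, and let $\|v-u\|\le s$ and $x\in Ru$. Since $u\in J_\rho^R(u+\rho x)$, there are $v_\rho$ and $y_\rho\in Rv_\rho$ with $v_\rho+\rho y_\rho=v$ and
$$\|(v_\rho-u)-\rho(y_\rho-x)\|^2\le\|(v_\rho-u)+\rho(y_\rho-x)\|^2+\rho^2 .$$
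Hence
$$\langle y_\rho-x,v_\rho-u\rangle\ge-\rho/4,\qquad\|v_\rho-u\|\le\|v-u-\rho x\|+\rho .$$
As $\rho\downarrow0$, the vectors $y_\rho$ remain bounded, so $v_\rho\to v$. A weak cluster point $y$ belongs to $Rv$ and satisfies $\langle y-x,v-u\rangle\ge0$. On a compact segment one value of $s$ serves for all points, so subdivision gives (2.3) with $\alpha=0$. ∎

Applied at large scales, Lemma 3.2 describes the range without any coercivity assumption.

**Theorem 3.3** — *Let $M=R+M_0$ be admissible, with $\sup_u\operatorname{diam}Ru<\infty$. Then the closure of the range of $M$ is convex.*

PROOF : Let $a_i\in Mu_i$ for $i=1,2$, and put
$$\bar u=\tfrac12(u_1+u_2),\qquad\bar a=\tfrac12(a_1+a_2),\qquad h=\tfrac12(u_1-u_2).$$
It suffices to show that $\bar a$ is in the closure of the range. Let $D>0$ bound $\|a_1-a_2\|$ and all the diameters.

Given $x\in Rv$ and $q\in M_0v$, choose $y_i\in Rv$ with $\langle y_i+q-a_i,v-u_i\rangle\ge0$. For $y=\frac12(y_1+y_2)\in Rv$, addition gives
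$$\langle y+q-\bar a,v-\bar u\rangle\ge\tfrac12\langle y_1-y_2-a_1+a_2,h\rangle\ge-D\|h\| .$$
Fix $\varepsilon\in(0,1]$ and take $r>\max\{\|h\|,4D\|h\|/\varepsilon\}$. The graph of $M$, translated by $-(\bar u,\bar a)$, then satisfies (iii) of Lemma 3.2. It satisfies (i) by Theorem 3.1, and (ii) with the point $(h,a_1-\bar a)$. So the range contains a point within $\varepsilon$ of $\bar a$. ∎

*Example 3.1* — The diameter hypothesis cannot be omitted. On $\mathbb R^3$, let $Ru=\{\omega\times u:\omega\in[e_1,e_2]\}$. This mapping is Lipschitz and relaxed monotone. Its range is the closed nonconvex set $\{x:x_1x_2\le0\}$.

*Example 3.2* — A contraction with compact convex values, all of which meet the unit ball, has a fixed point in that ball [4, §11]. We show that this fails for bounded closed convex values, however small the Lipschitz constant.

Let $H=H_0\oplus\mathbb R$ with $H_0$ infinite-dimensional. By Lin and Sternfeld [7], there are $\Lambda,d>0$ and a $\Lambda$-Lipschitz self-map $g$ of the unit ball of $H_0$ with $\|g(y)-y\|\ge d$ for all $y$. Let $\Pi$ be the projection onto that ball. For $0<r\le\frac12$, put
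$$f(y)=r\,g(\Pi(y/r)),\qquad n(y)=\big(f(y),\sqrt{1-\|f(y)\|^2}\big),$$
$$E(y,t)=\{(y',t'):\|y'\|\le r,\ \langle n(y),(y',t')\rangle=1\}.$$
The set $E(y,t)$ contains the unit vector $n(y)$. It is the graph, over $\|y'\|\le r$, of
$$t'=(1-\langle f,y'\rangle)(1-\|f\|^2)^{-1/2},$$
whose gradient in $f$ has norm at most $4r$. So $E$ is $4\Lambda r$-Lipschitz. If $x=(y,t)\in E(x)$, then
$$\|x\|^2=1+\|x-n(y)\|^2\ge1+r^2d^2 .$$

For small $r$, the mapping $R=I-E$ is therefore Lipschitz and $(1-4\Lambda r)$-relaxed monotone, and $\sigma(v,v)\ge0$ on the unit sphere. Nevertheless its zeros stay at a positive distance from the unit ball. This boundary condition alone thus cannot yield Corollary 3.1.

## 4. ITERATIVE ALGORITHMS

We return to (2.1) under the following hypotheses.

(H1) For every $y\in H$, the mapping $F_yu=N(Su,y)$ has values in $CC(H)$ and is $\alpha$-relaxed monotone and $\beta$-Lipschitz, where $0<\alpha\le\beta$.

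(H2) $T$ and $G$ have values in $CB(H)$. The mappings $N(x,\cdot)$, $T$, $G$, $m$ and $I-p$ are Lipschitz, with constants $c_N$ (independent of $x$), $c_T$, $c_G$, $c_m$ and $c_p$.

(H3) $M$ is admissible.

The values of $T$ and $G$ need not be convex. Put
$$\tau=c_Nc_T,\qquad\nu=c_p+c_mc_G,\qquad W(u,z)=p(u)-m(z).$$
The inclusion in (2.1) is equivalent to
$$W(u,z)\in J_\rho^M\big(W(u,z)-\rho N(x,y)\big).$$
We iterate in the variable $W$, and recover $(u,z)$ by the following lemma.

*Lemma 4.1* — Assume (H2) and $\nu<\nu_1<1$. There is $c>0$ with the following property. For $z_0\in Gu_0$, $w_0=W(u_0,z_0)$ and $w\in H$, there are $u\in H$ and $z\in Gu$ with $W(u,z)=w$ and
$$\|(u-u_0)-(w-w_0)\|\le\nu_1\|u-u_0\|,\qquad\|z-z_0\|\le c\|w-w_0\|.\tag{4.1}$$

PROOF : Put $b=(\nu_1-\nu)(1-\nu_1)/4$ and $c=(1+c_G)/b$. Assume $w\ne w_0$, and define
$$V=(1-\nu_1^2)(u-u_0)-(W-w_0),$$
$$\Phi=\big(\|V\|^2+b^2\|w-w_0\|^2\big)^{1/2}+(\nu_1-b)\|W-w\| .$$
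The graph of $G$ is complete in the metric $\|u-u'\|+\|z-z'\|$. Ekeland's principle [6] gives a point $(u,z)$ of this graph such that
$$\Phi(u,z)+c^{-1}\|z-z_0\|\le\Phi(u_0,z_0)=\nu_1\|w-w_0\|,\tag{4.2}$$
$$\Phi(u',z')\ge\Phi(u,z)-c^{-1}(\|u'-u\|+\|z'-z\|)\qquad(z'\in Gu').\tag{4.3}$$

Suppose that $W(u,z)\ne w$. Let $n=(W-w)/\|W-w\|$, and let $E$ be the gradient with respect to $V$ of the first term of $\Phi$, so that $\|E\|<1$. Put $g=\|n-\nu_1E\|$. Then $g\ge1-\nu_1$ and
$$g^2-\|E-\nu_1n\|^2=(1-\nu_1^2)(1-\|E\|^2)\ge0 .$$

For $t>0$, take $d=-t(n-\nu_1E)/g$ and $z'\in G(u+d)$ with $\|z'-z\|\le c_Gt+t^2$. The increment of $W$ is $d-e$, where $\|e\|\le\nu t+o(t)$, and that of $V$ is $e-\nu_1^2d$. Hence the increment of $\Phi$ is
$$\langle E-\nu_1n,e\rangle+\nu_1\langle n-\nu_1E,d\rangle-b\langle n,d-e\rangle+o(t).$$
This is at most $(\nu-\nu_1)gt+2bt+o(t)\le-2bt+o(t)$. By (4.3) it is at least $-bt+o(t)$, a contradiction.

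Thus $W(u,z)=w$. Now (4.2) gives the second inequality of (4.1), and also $\|V\|\le\nu_1\|w-w_0\|$. The first inequality follows from the identity
$$\|e-\nu_1^2d\|^2-\nu_1^2\|d-e\|^2=(1-\nu_1^2)(\|e\|^2-\nu_1^2\|d\|^2),$$
applied with $d=u-u_0$ and $e=d-(w-w_0)$. ∎

*Algorithm 4.1* — Fix $\rho>0$, $\theta>1$ and $\nu_1\in(\nu,1)$. Take $u_0\in H$, $x_0\in Su_0$, $y_0\in Tu_0$ and $z_0\in Gu_0$, and put $w_0=W(u_0,z_0)$. Write
$$a_n=N(x_n,y_n),\qquad h_n=w_n-\rho a_n,\qquad d_n=u_{n+1}-u_n .$$
For $n=0,1,2,\dots$, proceed as follows.

1. Choose $w_{n+1}\in J_\rho^Mh_n$, with $\|w_{n+1}-w_n\|\le\theta\|h_n-h_{n-1}\|$ if $n\ge1$.
2. Obtain $(u_{n+1},z_{n+1})$ from $(u_n,z_n)$ by Lemma 4.1, with $w=w_{n+1}$.
3. Choose $y_{n+1}\in Tu_{n+1}$ with $\|y_{n+1}-y_n\|\le\theta c_T\|d_n\|$.
4. Choose $x_{n+1}\in Su_{n+1}$ such that $b_n=N(x_{n+1},y_n)-a_n$ satisfies $\|b_n\|\le\beta\|d_n\|$ and $\langle b_n,d_n\rangle\ge\alpha\|d_n\|^2$.

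Step 1 is possible by Theorem 3.1, and Step 4 by Lemma 2.2. Step 3 is Nadler's selection.

## 5. EXISTENCE AND CONVERGENCE THEOREMS

For $0\le t<1$, put $\mu(t)=\alpha\sqrt{1-t^2}-t\sqrt{\beta^2-\alpha^2}$.

**Theorem 5.1** — *Assume* (H1)–(H3) *and*
$$\nu<1,\qquad\tau<\alpha\sqrt{1-\nu^2}-\nu\sqrt{\beta^2-\alpha^2}.\tag{5.1}$$
*Then* (2.1) *has a solution. For suitable $\rho,\theta,\nu_1$, depending only on $\alpha,\beta,\nu,\tau$, the sequences of Algorithm 4.1 satisfy*
$$u_n\to u,\quad y_n\to y,\quad z_n\to z,\quad N(x_n,y_n)\to N(x,y)$$
*at a geometric rate, where $(u,x,y,z)$ is a solution.*

PROOF : Choose $\nu_1\in(\nu,1)$ and $\theta_0>1$ with $\chi=\mu(\nu_1)-\theta_0\tau>0$. Put
$$A=\frac{\beta+\theta_0\tau}{1-\nu_1},\qquad\rho=\frac{\chi}{2A^2},\qquad k=\Big(1-\frac{\chi^2}{4A^2}\Big)^{1/2},$$
and choose $\theta\in(1,\theta_0]$ with $\theta k<1$.

Let $e_n=w_{n+1}-w_n$. By (4.1), $\|d_n-e_n\|\le\nu_1\|d_n\|$. So
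$$(1-\nu_1)\|d_n\|\le\|e_n\|\le2\|d_n\| .$$
If $d_n\ne0$, the angle between $d_n$ and $e_n$ is at most $\arcsin\nu_1$. The component of $b_n$ along $d_n$ is at least $\alpha\|d_n\|$, and its orthogonal component has norm at most $\sqrt{\beta^2-\alpha^2}\,\|d_n\|$. Therefore
$$\langle b_n,e_n\rangle\ge\mu(\nu_1)\|d_n\|\|e_n\| .$$
Since $\|a_{n+1}-a_n-b_n\|\le\theta\tau\|d_n\|$, we obtain
$$\langle a_{n+1}-a_n,e_n\rangle\ge\frac\chi2\|e_n\|^2,\qquad\|a_{n+1}-a_n\|\le A\|e_n\| .$$
Consequently
$$\|h_{n+1}-h_n\|^2\le(1-\rho\chi+\rho^2A^2)\|e_n\|^2=k^2\|e_n\|^2,$$
and Step 1 gives $\|e_{n+1}\|\le\theta k\|e_n\|$.

The increments of $u_n,y_n,z_n,a_n$ are bounded by constant multiples of $\|e_n\|$. So these sequences and $w_n$ converge geometrically, to $u,y,z,a$ and $w=W(u,z)$. By Lipschitz continuity, $y\in Tu$ and $z\in Gu$. Moreover,
$$\operatorname{dist}(a_n,F_yu)\le c_N\|y_n-y\|+\beta\|u_n-u\|\to0,$$
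so $a=N(x,y)$ for some $x\in Su$. Finally, $-\rho^{-1}e_n-a_n\in Mw_{n+1}$, and the graph of $M$ is closed. Hence $-a\in Mw$. ∎

**Theorem 5.2** — *Let $0<\alpha\le\beta$ and $\nu,\tau\ge0$ violate* (5.1). *Then there are data on $\mathbb R^2$ satisfying* (H1)–(H3) *with these constants, and with $M$ maximal monotone, for which* (2.1) *has no solution.*

PROOF : Identify $\mathbb R^2$ with $\mathbb C$, and take $S=T=G=p=I$. If $\nu\ge1$, take $m=I$ and $N(x,y)=\alpha x$, and let $M$ be the normal cone mapping of $\{1\}$. Then $W(u,u)=0$ is outside the domain of $M$.

Let $\nu<1$. Lipschitz constants are upper bounds, so we may decrease $\nu$ and $\tau$ until $\tau=\mu(\nu)\ge0$. Put $\varphi=\arcsin\nu$ and $\lambda=\alpha+i\sqrt{\beta^2-\alpha^2}$. Then $\lambda e^{i\varphi}=\tau+i\omega$ for some real $\omega$. Define
$$N(x,y)=\lambda x-\tau e^{-i\varphi}y+1,\qquad m(z)=(1-e^{-i\varphi}\cos\varphi)z,\qquad Mw=-\frac{i\omega w}{\cos\varphi}.$$
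The mapping $m$ is $\nu$-Lipschitz, and $M$ is linear and skew, hence maximal monotone. But $N(u,u)+M(u-m(u))=1$ for every $u$. ∎

For the problem (2.2), the leading term need not be Lipschitz.

**Theorem 5.3** — *Let $M$ be admissible. Suppose that each $F_y$ has values in $CC(H)$ and is hemicontinuous and $\alpha$-relaxed monotone. Let $N(x,\cdot)$ and $T$ be as in* (H2). *If $\tau<\alpha$, then* (2.2) *has a solution.*

PROOF : By Corollary 3.1, the closed sets $Z(y)=(F_y+M)^{-1}0$ are nonempty. If $u\in Z(y)$, then $(F_{y'}+M)u$ contains a vector of norm at most $c_N\|y-y'\|$. The same corollary gives
$$\operatorname{dist}(u,Z(y'))\le\alpha^{-1}c_N\|y-y'\| .$$

Take $\theta>1$ with $\theta^2\tau<\alpha$, and start from any $y_0\in Tu_0$. Choose successively $u_{n+1}\in Z(y_n)$ and $y_{n+1}\in Tu_{n+1}$ so that, for $n\ge1$,
$$\|u_{n+1}-u_n\|\le\theta\alpha^{-1}c_N\|y_n-y_{n-1}\|,\qquad\|y_{n+1}-y_n\|\le\theta c_T\|u_{n+1}-u_n\| .$$
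Both sequences converge, to $u$ and $y\in Tu$. The set $(F_y+M)u_{n+1}$ contains a vector of norm at most $c_N\|y_n-y\|$. Since $F_y+M$ has closed graph, $0\in F_yu+Mu$. ∎

*Remark 5.1* : The existence assertion of [15, Theorem 4.1] is contained in Theorem 5.1. There $F_y$ is single-valued, by the observation of [8]. In our notation, its condition on the constants gives
$$2\nu+\sqrt{1-2\rho\alpha+\rho^2\beta^2}+\rho\tau<1$$
for some $\rho>0$. The left side increases for $\rho\ge\alpha/\beta^2$, so we may assume $\rho\le\alpha/\beta^2$. As the square root is at least $1-\rho\alpha$, we get $2\nu<\rho(\alpha-\tau)$. Hence $\nu<1$ and $\tau<\alpha-(\alpha+\beta)\nu\le\mu(\nu)$.

For $\tau=0$, condition (5.1) becomes $\nu<\alpha/\beta$. In the single-valued case (II), this is the condition of Nesterov and Scrimali [11], whose sharpness was shown by Wachsmuth [17] with a planar rotation example of the kind used in Theorem 5.2.
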